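# Staggered Updates Make Restricted Switching Almost Free in Online Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online caching when the contents of a cache can change only once every $r$ slots. Under adversarial requests, this restriction is known to multiply the regret by $\sqrt r$. We show that this factor is caused by synchronization. If $k$ replicas of a cache of size $C$ update in turn, each still once every $r$ slots, their optimal average regret over $T$ slots is $\min\{T,\sqrt{CrT/k}+Cr\}$ up to logarithmic factors. The same holds for a single cache whose periodic schedule has one of $k$ offsets, hidden from the adversary. For $k=r$, the restriction therefore costs only an additive term. For prediction with $N$ experts, we determine the minimax regret for all parameter values, up to universal constants, as
$$\min\Big\{T,\ \sqrt{rT\ln N/k}+r\ln N\,\ln^2\Big(e+\frac{T}{r\ln N}\Big)\Big\}.$$
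The caching bounds extend to switching costs and are compatible with constant regret under i.i.d. requests. Finally, we obtain an additive bound for every stationary random schedule.

**Keywords:** Online caching · restricted switching · regret bounds

## 1 Introduction

A cache stores $C$ out of $L$ files and must choose them before seeing the next request. Its regret compares its hits with those of the best fixed contents in hindsight. If the contents can change in every slot, the optimal regret under adversarial requests is of order $\sqrt{CT}$ [5, 13]. A constant cost per fetch changes this by at most a logarithmic factor [12].

Many caches are refreshed only at scheduled times. Faizal, Singh, Karamchandani and Moharir [9] formalized this as *restricted switching*. With an update every $r$ slots, they showed that the dependence on $r$ is additive under stochastic requests. Under adversarial requests it is multiplicative, and the regret is of order $\sqrt{rT}$. Qiao and Wu [14] recently showed that the Euclidean norm of the batch lengths governs the regret of several online learning problems under an imposed schedule. For equal batches this is again $\sqrt{rT}$. Feedback delayed by $r$ slots gives the same rate [17].

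These results suggest that $\sqrt r$ is the unavoidable price of using decisions that are about $r$ slots old. The known ways around it let the policy choose when to switch [2, 10, 11]. With $N$ experts and $T/r$ switches at data-dependent times, the regret is $\sqrt{T\ln N}+r\ln N$ up to logarithmic factors [2]. The shrinking dartboard idea of [10] also adapts easily to memoryless update times. However, it needs a constant chance of updating in every slot, whatever the age of the contents. It does not apply when each decision is locked for exactly $r$ slots.

The lower bound in [9] aligns bursts of requests with the update slots. This is not possible when several replicas are refreshed in rotation, or when a single cache runs on a clock of unknown phase. Our goal is to find the optimal regret in these situations. The contents are just as old as before, and treating their age as a delay still gives $\sqrt{rT}$.

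### 1.1 Our contributions

We propose the Worst Window (WW) policy in Section 3. In Section 4, we show that $k$ staggered replicas of period $r$ perform like one cache of period $r/k$, up to an additive term $\tilde O(Cr)$. The bound allows a switching cost and is tight up to logarithmic factors.

For the experts problem, which includes caching with two files, we prove upper and lower bounds that match up to universal constants. They identify the price of staggering as $r\ln N$ times a squared logarithm. We also give a variant of WW with constant regret under stochastic requests. In Section 5, we show that the factor $\sqrt r$ disappears for every stationary random schedule. All proofs are in the appendices.

## 2 Problem formulation

*Cache configuration.* A configuration is an element of a finite set $\mathcal Y\subset[0,1]^L$. For caching, $\mathcal Y$ consists of the indicator vectors of the sets of $C$ files. We write $\mathcal K$ for the convex hull of $\mathcal Y$, and $h(X)=\max_{y\in\mathcal Y}\langle y,X\rangle$. Unmarked norms are $\ell_1$ norms.

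*File requests.* The request in slot $t$ is a one-hot vector $x_t$, and configuration $y$ earns $\langle y,x_t\rangle$. Adversarial requests are fixed in advance. Stochastic requests are i.i.d. from an unknown distribution with sorted probabilities $\mu_1\ge\dots\ge\mu_L$ and gap $\Delta_{\min}=\mu_C-\mu_{C+1}>0$.

Our adversarial upper bounds allow $x_t$ to be any point of the probability simplex $\mathcal P$. Lower bounds may also use such fractional requests. Indeed, replacing them by independent one-hot samples cannot lower the expected benchmark, since $h$ is convex, and a policy could have drawn the samples itself.

*Experts.* Prediction with $N\ge2$ experts and gains in $[0,1]$ is a special case. The "files" are the $2^N$ binary gain vectors, and $\mathcal Y$ has one element per expert, listing that expert's gains.

*Problem settings.* A policy knows the horizon $T$ and all past requests. We consider two settings.

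1. **Setting 1: Staggered switching.** There are $k$ replicas, and $r=kb$ for an integer $b$. Replica $i\in\{0,\dots,k-1\}$ can update only after slots $ib,\ ib+r,\ ib+2r,\dots$. All replicas start from the same uniformly random configuration, at no cost. Each later fetch costs $D\ge0$. As in [9], $r$ divides $T$.
2. **Setting 2: Stationary switching.** There is one cache and $D=0$. Its update times form a random subset of $\mathbb Z$ that is unbounded in both directions, has a shift-invariant law, and is independent of the requests. At each update, the policy is told the time of the next one.

*Performance metric.* Let $y_t^i$ be the configuration of replica $i$ in slot $t$, and let $F_i$ be its total number of fetches. The regret on a request sequence is
$$h\Big(\sum_{t=1}^Tx_t\Big)-\frac1k\sum_{i=0}^{k-1}\mathbb E\Big[\sum_{t=1}^T\langle y^i_t,x_t\rangle-DF_i\Big].$$
Its supremum over sequences is $R_A^\pi(T,D)$. For stochastic requests, $R_S^\pi(T,D)$ is the expectation of this expression with the first term replaced by $T(\mu_1+\dots+\mu_C)$. We omit $D$ when it is zero. In Setting 2, an expectation over the schedule replaces the average over replicas.

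Setting 1 also describes a single cache that draws its offset $ib$ uniformly and keeps it secret. In that reading the guarantee is an expectation over the offset. It cannot hold for each offset separately, by the lower bound of [9].

## 3 Policies

Throughout, $\varepsilon\in(0,1/10]$ and
$$\ell=\ln(ek),\qquad \lambda=\ell/\varepsilon,\qquad \kappa=1+2\varepsilon,\qquad \eta=\frac{\varepsilon}{8k\ell^2}=\frac1{8\lambda k\ell}.$$
We group the slots into $n=T/b$ *rounds* of $b$ slots. Let $z_t\in\mathcal P$ be the average request in round $t$, and let $Z_t=z_1+\dots+z_t$. The decision taken after round $t$ serves rounds $t+1,\dots,t+k$.

### 3.1 Potentials

We start from a smooth convex potential $\Phi\ge h$, as in [1]. Its Hessian at $X$ is denoted by $H_X$. For a symmetric bilinear form $A$, we abbreviate $A[d,d]$ to $A[d]$.

For caching we use
$$\Phi(X)=\mathbb E\,V(X+\gamma/\eta),\qquad V(X)=\max_{u\in\mathcal K}\Big\{\langle u,X\rangle+\frac{C-\|u\|_2^2}{2\alpha}\Big\}.\tag{1}$$
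Here $\gamma$ has independent standard logistic coordinates, and $\alpha=b\sqrt{C/(T(\kappa b+48D\ell^2/\varepsilon))}$.

For experts we use
$$\Phi(X)=\frac1\theta\ln\sum_{y\in\mathcal Y}e^{\theta\langle y,X\rangle},\qquad \theta=\min\Big\{\sqrt{\frac{8\ln N}{\kappa n}},\ \frac\eta2\Big\}.\tag{2}$$

### 3.2 Worst Window (WW)

For $\phi=(\phi_0,\dots,\phi_{k-1})$ with entries in $\mathbb R^L$, let $\bar\phi$ be the mean of the entries. Define
$$w_j=\frac1{\min\{j,k-j\}^2},\qquad Q_A(\phi)=\sum_{0\le i<j<k}w_{j-i}\,A[\phi_i-\phi_j],\qquad \Psi(\phi)=\Phi(\bar\phi)-\lambda Q_{H_{\bar\phi}}(\phi).$$
The policy applies $\Psi$ to a window of *future* counts. Given the decisions $u_0,\dots,u_{t-1}\in\mathcal K$, put
$$G_t=\Psi(Z_t,\dots,Z_{t+k-1})-\frac1k\sum_{s=0}^{t-1}\langle u_s,Z_{s+k}-Z_s\rangle .$$
For experts, let $\mathcal K_t=\mathcal K$. For caching, let $\mathcal K_t=\{u\in\mathcal K:\|u-\nabla\Phi(Z_t)\|\le11\alpha k\lambda\ell\}$, which limits the number of fetches.

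> **Algorithm 1: WW.** After round $t=0,\dots,n-1$:
>
> 1. Choose $u_t\in\mathcal K_t$ to minimize $\displaystyle\max_{z_{t+1},\dots,z_{t+k}\in\mathcal P}\Big\{G_{t+1}-\frac\kappa2H_{Z_t}[z_{t+1}]\Big\}$.
> 2. Load replica $t\bmod k$ with a random configuration of mean $u_t$. For caching, use Lemma 4.

Playing a minimax strategy against a potential is a standard device [15]. The new ingredient is $\Psi$, which has two properties. First, its weights treat the window as a circle. Sliding the window therefore changes $\Psi$ by an amount that one locked decision can earn. Second, subtracting $Q$ makes $\Psi$ concave once its first entry is fixed. Thus the adversary gains from the uncertainty of only the next round, although each decision lasts $k$ rounds.

### 3.3 LFU then WW (L-WW)

Let $B$ be the bound in part (b) of Theorem 1 below, with $\varepsilon=1/10$. If $DC>T$, L-WW never updates.

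Otherwise, it simulates the unrestricted Least Frequently Used (LFU) policy from the common initial contents. LFU swaps two files only when an uncached file has strictly more requests than a cached one. Each replica copies LFU at its own updates. At the first slot $\tau$ in which LFU swaps and $(1+D)\tau>B$, the replicas stop copying. A fresh instance of WW then starts at the end of the current period. This one-time switch follows the idea of [4].

## 4 Setting 1: Staggered switching

### 4.1 Adversarial requests

We begin with caching.

**Theorem 1.** *Let $L\ge2C$. Under adversarial requests, the following hold.*

*(a) [9, Theorems 5 and 6] For $k=1$, $D=0$ and fixed $C,L$, the minimax regret is $\Theta(\sqrt{rT})$.*

*(b) The regret of WW satisfies*
$$R_A^{\rm WW}(T,D)\le\sqrt{CT\Big((1+2\varepsilon)\frac rk+\frac{48D\ell^2}{\varepsilon}\Big)}+\frac9\varepsilon\,Cr\,\ell^2\ln\frac{eL}C .$$

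*(c) There is a universal constant $c>0$ such that every policy $\pi$ has*
$$R_A^\pi(T,D)\ge c\min\Big\{T,\ \sqrt{CT\Big(\frac rk+D\Big)}+Cr\Big\}.$$

Part (a) is the synchronized case. Part (b) shows that staggering replaces $r$ by $r/k$ in the leading term. For $k=r$ and $D=0$, the regret is $O(\sqrt{CT})$ as long as $r$ is below $\sqrt{T/C}$ by a polylogarithmic factor. Thus $\tilde O(\sqrt{CT})$ equally spaced updates achieve the order of regret that needs $\Omega(T)$ updates under a public schedule.

The vectors $u_t$ are deterministic functions of past requests. If caches can store fractions of files, the bound in part (b) therefore holds with certainty, even against an adaptive adversary.

Never updating has regret at most $T$. Parts (b) and (c) thus determine the minimax regret up to logarithmic factors. Even for $k=1$, they combine periodic switching with a switching cost, an extension proposed in [9].

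For experts we obtain the exact order.

**Theorem 2.** *Consider $N\ge2$ experts and $D=0$.*

*(a) The regret of WW satisfies*
$$R_A^{\rm WW}(T)\le(1+\varepsilon)\sqrt{\frac{rT\ln N}{2k}}+\frac{17}\varepsilon\,r\,\ell^2\ln N .$$

*(b) With universal implied constants,*
$$\inf_\pi R_A^\pi(T)=\Theta\Big(\min\Big\{T,\ \sqrt{\frac{rT\ln N}k}+r\ln N\,\ln^2\Big(e+\frac T{r\ln N}\Big)\Big\}\Big).$$

*Both parts also hold, with $N=2$, for caching with $L=2$ and $C=1$.*

For $k=r$, the leading term in part (a) is within a factor $1+\varepsilon$ of $\sqrt{T\ln N/2}$. This value is asymptotically optimal even without any restriction [8].

Part (b) locates the threshold at which the restriction starts to matter. With two files and $k=r$, regret $O(\sqrt T)$ is possible if and only if $r=O(\sqrt T/\ln^2T)$. The lower bound uses nearly periodic requests that are perturbed on logarithmically many time scales at once. It also shows that the factor $\ell^2$ in the last term of Theorem 1(b) cannot be reduced in general.

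### 4.2 Stochastic requests

**Theorem 3.** *For caching, L-WW satisfies both*
$$R_A^{\text{L-WW}}(T,D)\le3B+2r\qquad\text{and}\qquad R_S^{\text{L-WW}}(T,D)\le2r+O\Big(\frac{(1+D)\ln L}{\Delta_{\min}^2}\Big).$$

For $D=0$, the stochastic bound has the same order as [9, Theorem 4]. Hence the improved adversarial rate is compatible with the stochastic guarantee of [9].

## 5 Setting 2: Stationary switching

**Theorem 4.** *Let the random variable $r$ be the length of the inter-update period that contains slot 1. There is a caching policy with*
$$R_A(T)\le(1+\varepsilon)\sqrt{CT}+\frac9\varepsilon\,C\ln\frac{eL}C\ \mathbb E\big[r\ln^2(er)\big].$$
*For $N$ experts, there is a policy with*
$$R_A(T)\le(1+\varepsilon)\sqrt{T\ln N/2}+\frac{17}\varepsilon\,\ln N\ \mathbb E\big[r\ln^2(er)\big].$$

The periods may be arbitrarily dependent, and the policies do not need to know their law.

## 6 Conclusion

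The factor $\sqrt r$ in restricted switching disappears when the update phase is spread over replicas or hidden from the adversary. What remains is an additive cost. We determined it up to constants for experts and up to logarithmic factors for caching.

Three questions remain open. (1) What are the exact logarithmic factors for general $C$ and $L$? (2) WW solves a convex–concave problem in each round. Does a cheap update rule achieve the same regret? (3) Does Theorem 4 hold when the next update time is not announced?

## A A general regret bound for WW

A sequence of vectors is *admissible* if consecutive entries differ by at most 1 in norm. Part (i) of the next lemma is a discrete Sobolev inequality of a standard kind (compare [7]).

**Lemma 1.** *Let $A$ be positive semidefinite.*

*(i) Every $d=(d_0,\dots,d_{k-1})$ satisfies $A[\bar d-d_0]\le\ell\,Q_A(d)$.*

*(ii) If $\phi$ is admissible, then $\sum_{i<j}w_{j-i}\|\phi_i-\phi_j\|^2\le2\ell k^2$.*

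*(iii) Let $(\phi_0,\dots,\phi_k)$ be admissible. Put $\phi=(\phi_0,\dots,\phi_{k-1})$, $\phi'=(\phi_1,\dots,\phi_k)$ and $\zeta=\phi_k-\phi_0$. Then $Q_A(\phi')-Q_A(\phi)=A[\zeta,v]$, where $v$ does not depend on $A$ and $\|v\|\le4\ell$.*

*Proof.* All parts are trivial for $k=1$. For $k\ge2$, we use $\sum_{j=1}^{k-1}1/\min\{j,k-j\}\le2\ell$.

(i) Since $A$ is a sum of squares of linear forms, it suffices to treat scalar $d_j$. Write $d_j=\sum_pc_pe^{2\pi\mathrm i pj/k}$ with $-k/2<p\le k/2$. As $w_j=w_{k-j}$, Parseval's identity gives
$$Q(d)=2k\sum_p|c_p|^2\sum_{j=1}^{k-1}w_j\sin^2(\pi pj/k).$$
For $p\ne0$, at least $k/(4|p|)$ indices satisfy $1\le j\le k/(2|p|)$. Each contributes at least $4p^2/k^2$ to the inner sum. Hence $Q(d)\ge2\sum_p|p||c_p|^2$. By Cauchy–Schwarz,
$$|d_0-\bar d|^2=\Big|\sum_{p\ne0}c_p\Big|^2\le2\ell\sum_p|p||c_p|^2\le\ell\,Q(d).$$

(ii) The sum is at most $\sum_j(k-j)j^2w_j$, and $(k-j)j^2\le k^2\min\{j,k-j\}$.

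(iii) Pairs that involve neither index $0$ nor index $k$ cancel. The difference is therefore
$$\sum_{j=1}^{k-1}w_j\big(A[\phi_k-\phi_j]-A[\phi_0-\phi_j]\big)=A\Big[\zeta,\ \sum_jw_j(\phi_k+\phi_0-2\phi_j)\Big].$$
By symmetry of the weights, the second argument equals $v=\sum_jw_j(\phi_k+\phi_0-\phi_j-\phi_{k-j})$. The $j$-th bracket has norm at most $2\min\{j,k-j\}$. ∎

Call a smooth function $g\ge0$ *slow* if, at every point and for every $\delta$,
$$|\nabla g[\delta]|\le\eta\|\delta\|\,g\qquad\text{and}\qquad|\nabla^2g[\delta]|\le\eta^2\|\delta\|^2g.$$
Nonnegative mixtures of slow functions are slow. Call $\Phi$ *regular* if, for every $d$, both
$$X\mapsto H_X[d]\qquad\text{and}\qquad g_d(X)=h(d)-\langle\nabla\Phi(X),d\rangle$$
are slow. This is a variant of the generalized self-concordance of [3]. For the rest of this appendix, $\Phi$ is regular. Recall that $u\in\mathcal K$ if and only if $\langle u,d\rangle\le h(d)$ for all $d$.

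**Lemma 2.** *In the situation of Lemma 1(iii), there is $u\in\mathcal K$ with $\Psi(\phi')-\Psi(\phi)=\langle u,\zeta\rangle/k$.*

*Proof.* For $s\in[0,1]$, let $m_s=\bar\phi+s\zeta/k$ and $Q^s_A=(1-s)Q_A(\phi)+sQ_A(\phi')$. The function $F(s)=\Phi(m_s)-\lambda Q^s_{H_{m_s}}$ runs from $\Psi(\phi)$ to $\Psi(\phi')$. Define the vector $u(s)$ by
$$\langle u(s),d\rangle=\langle\nabla\Phi(m_s),d\rangle-\lambda kH_{m_s}[d,v]-\lambda Q^s_{\nabla^3\Phi(m_s)[d,\cdot,\cdot]}.\tag{3}$$
By Lemma 1(iii), $kF'(s)=\langle u(s),\zeta\rangle$. Evaluating $g_d$ and its derivatives at $m_s$, Lemma 1(ii) and (iii) give
$$h(d)-\langle u(s),d\rangle=g_d-\lambda k\nabla g_d[v]-\lambda Q^s_{\nabla^2g_d}\ge g_d\,(1-4\lambda k\ell\eta-2\lambda\ell k^2\eta^2)\ge0.$$
Thus $u(s)\in\mathcal K$, and we take $u=\int_0^1u(s)\,ds$. ∎

**Lemma 3.** *Let $\phi$ be admissible and $\|\bar\phi-X\|\le k$. Then $\nabla^2\Psi(\phi)[d]\le\kappa H_X[d_0]$ for every direction $d=(d_0,\dots,d_{k-1})$.*

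*Proof.* Write $H=H_{\bar\phi}$, $\phi_{ij}=\phi_i-\phi_j$ and $d_{ij}=d_i-d_j$. Differentiating twice,
$$\nabla^2\Psi[d]=H[\bar d]-2\lambda Q_H(d)-\lambda\sum_{i<j}w_{j-i}\Big(4\nabla^3\Phi[\phi_{ij},\bar d,d_{ij}]+\nabla^4\Phi[\phi_{ij},\phi_{ij},\bar d,\bar d]\Big).$$
Regularity bounds the fourth derivative in absolute value by $\eta^2\|\phi_{ij}\|^2H[\bar d]$. By polarization, it bounds the third by $\eta\|\phi_{ij}\|\sqrt{H[\bar d]H[d_{ij}]}$.

Put $\beta=2\ell k^2\eta^2$, so that $\lambda\beta\le\varepsilon/32$. By Lemma 1(ii) and Cauchy–Schwarz, the sum has absolute value at most
$$4\sqrt{\beta H[\bar d]\,Q_H(d)}+\beta H[\bar d]\le Q_H(d)+5\beta H[\bar d].$$
With $a=1+\varepsilon/6$, Lemma 1(i) now gives
$$\nabla^2\Psi[d]\le aH[\bar d]-\frac1\varepsilon H[\bar d-d_0]\le\frac a{1-a\varepsilon}H[d_0].$$
The last step uses the triangle inequality for $\sqrt{H[\cdot]}$ and the identity $\max_q\{a(p+q)^2-q^2/\varepsilon\}=ap^2/(1-a\varepsilon)$.

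Slowness gives $H[d_0]\le e^{\eta k}H_X[d_0]$, and $\eta k\le\varepsilon/8$. Finally, $ae^{\varepsilon/8}/(1-a\varepsilon)\le\kappa$ for $\varepsilon\le1/10$. ∎

Extend the requests arbitrarily beyond slot $T$, and define
$$\Gamma=h(Z_n)-\frac1k\sum_{t=0}^{n-1}\langle u_t,Z_{t+k}-Z_t\rangle.$$
The sum credits the replicas with at most $r$ slots after $T$. It gives no credit for the initial contents. Hence
$$\text{regret without switching cost}\ \le\ b\,\Gamma+r.\tag{4}$$
This requires only that $b$ divides $T$.

**Proposition 1.** *Let $\Phi\ge h$ be regular, with $H_X[z]\le\nu$ for all $X$ and all $z\in\mathcal P$. Suppose that, for every continuation of the requests, $\mathcal K_t$ contains the vector that Lemma 2 assigns to $(Z_t,\dots,Z_{t+k})$. Then WW satisfies*
$$\Gamma\le\Phi(0)+\kappa\nu n/2+2k.$$

*Proof.* Let $M_t$ be the maximum of $G_t$ over $z_{t+1},\dots,z_{t+k-1}\in\mathcal P$, with the past held fixed.

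The objective in Algorithm 1 is affine in $u_t$. It is concave in $(z_{t+1},\dots,z_{t+k})$ by Lemma 3, applied to $\phi=(Z_{t+1},\dots,Z_{t+k})$ and $X=Z_t$. Both domains are compact and convex, so the minimum and maximum can be exchanged [16].

For a fixed continuation, the choice of $u_t$ given by Lemma 2 makes $G_{t+1}=G_t\le M_t$. The value of the game is therefore at most $M_t$. Consequently $M_{t+1}\le M_t+\kappa\nu/2$, and $G_n\le M_0+\kappa\nu n/2$.

Since every $g_d$ is nonnegative, $\nabla\Phi\in\mathcal K\subset[0,1]^L$. As $Q_H\ge0$, this gives $M_0\le\Phi(0)+k$. It also gives $g_\delta\le\|\delta\|$, so $H[\delta]=-\nabla g_\delta[\delta]\le\eta\|\delta\|^2$. By Lemma 1(ii) and the monotonicity of $h$,
$$\Psi(Z_n,\dots,Z_{n+k-1})\ge h(Z_n)-2\lambda\ell k^2\eta=h(Z_n)-k/4.$$
Thus $\Gamma\le G_n+k/4$. ∎

## B Proof of part (b) of Theorem 1

We first check the hypotheses of Proposition 1 for the potential (1).

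*Regularity.* The density $p$ of $\gamma/\eta$ satisfies $|\nabla\ln p[\delta]|\le\eta\|\delta\|$ and $-\eta^2\|\delta\|^2/2\le\nabla^2\ln p[\delta]\le0$. It is therefore slow.

The gradient $\nabla V(X)$ is the Euclidean projection of $\alpha X$ onto $\mathcal K$. Thus $h(d)-\partial_dV$ and $\partial_d^2V$ are bounded and nonnegative almost everywhere. Their convolutions with $p$ are $g_d$ and $H[d]$, which are hence slow. The projection is nonexpansive, so we may take $\nu=\alpha$.

*Range.* Jensen's inequality gives $\Phi\ge V\ge h$. With $a=\ln(L/C)$, we have $\mathbb Eh(\gamma)\le Ca+L\,\mathbb E(\gamma_1-a)^+\le Ca+Le^{-a}$. Therefore
$$\Phi(0)\le\frac C{2\alpha}+\frac C\eta\ln\frac{eL}C.$$

*Membership in $\mathcal K_t$.* Projection onto $\mathcal K$ subtracts a common threshold and clips each coordinate to $[0,1]$. Raising one input coordinate by $s$ raises that output by at most $s$. It raises no other output and preserves the sum. Hence $\nabla V$ is $2\alpha$-Lipschitz in $\ell_1$. Convolving $\partial_\delta\nabla V$ with $p$ and with $\partial_\delta p$ gives
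$$\|H[\delta,\cdot]\|\le2\alpha\|\delta\|,\qquad\|\nabla^3\Phi[\delta,\delta,\cdot]\|\le2\alpha\eta\|\delta\|^2.$$
By (3) and Lemma 1,
$$\|u(s)-\nabla\Phi(Z_t)\|\le2\alpha k+8\alpha k\lambda\ell+4\alpha\eta\lambda\ell k^2\le11\alpha k\lambda\ell.$$
Proposition 1 therefore applies. To count fetches, we use a standard rounding argument (see [6]).

**Lemma 4.** *A random cache with mean $u$ can be changed into one with mean $u'\in\mathcal K$ using at most $\|u-u'\|$ expected fetches.*

*Proof.* By moving mass from surplus coordinates to deficit coordinates, it suffices to treat $u'=u-se_f+se_g$. Using extra randomness, choose two events of probability $s$: an event $E$ on which $f$ is cached, and an event $E'$ on which $g$ is not cached. Remove $f$ on $E$ and add $g$ on $E'$. The mean is now $u'$.

The cache has size $C-1$ on $E\setminus E'$ and size $C+1$ on $E'\setminus E$. These two events are equally likely, so we can couple their outcomes. In each coupled pair, move to the smaller set a file of the larger set that it lacks. This restores the sizes and preserves the mean. The expected number of fetches is at most $\mathbb P(E')+\mathbb P(E\setminus E')\le2s$. ∎

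By symmetry, the initial contents have mean $\nabla\Phi(0)$. Each update therefore changes the mean of a replica by at most $22\alpha k\lambda\ell+2\alpha k\le24\alpha k\ell^2/\varepsilon$. There are $n$ updates, each with weight $1/k$. With (4) and Proposition 1, we obtain
$$R_A^{\rm WW}(T,D)\le\frac{bC}{2\alpha}+\frac{\alpha n}2\Big(\kappa b+\frac{48D\ell^2}\varepsilon\Big)+\frac8\varepsilon Cr\ell^2\ln\frac{eL}C+3r.$$
Substituting the value of $\alpha$ proves the claim. ∎

## C Proof of part (c) of Theorem 1

We use random bursts, as in [5, 9]. A burst repeats one file, drawn uniformly and independently from the first $2C$ files. After the last burst, requests are i.i.d. uniform on these files. In each of those later slots, any choice of $C$ of these files earns $1/2$ in expectation, and no policy earns more.

*The term $Cr$.* Use $m=\min\{C,T/r\}$ bursts of length $r$. The benchmark can hold all $m$ requested files. Replica $0$ misses with probability at least $1/2$ throughout each burst. Replica $i\ge1$ does so during the first $ib$ slots of each burst. The average number of misses per burst is thus at least $r/4$, and the regret is at least $\min\{Cr,T\}/4$.

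*The square-root term.* Use $m=\lfloor T/W\rfloor$ bursts of length $W=\min\{T,\ b\max(1,\lfloor D/b\rfloor)\}$. Then $W\ge\min\{T,(b+D)/3\}$. If $W=b$, no update falls inside a burst. Otherwise $W\le D$, so fetching the requested file during its burst costs at least as much as it earns. Each replica therefore has expected net utility at most $T/2$.

Split the $2C$ files into pairs, and let the benchmark keep the file with more bursts in each pair. Its expected reward is $T/2+CW\,\mathbb E|Y|/2$, where $Y$ is the difference of the burst counts in one pair. With $a=m/C$, we have $\mathbb EY^2=a$ and $\mathbb EY^4\le a+3a^2$. Hölder's inequality gives
$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2},\tag{5}$$
which is at least $\min\{a,\sqrt a\}/2$. The regret is therefore at least $\min\{T,\sqrt{CWT}\}/8$. The larger of the two lower bounds gives the result. ∎

## D Proof of the upper bounds in Theorem 2

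*Part (a).* For the potential (2), let $p_X(y)\propto e^{\theta\langle y,X\rangle}$ be the Gibbs distribution on $\mathcal Y$. Then
$$g_d=\sum_{y,y'}p_X(y)p_X(y')\big(h(d)-\langle y,d\rangle\big),\qquad H_X[d]=\frac\theta2\sum_{y,y'}p_X(y)p_X(y')\langle y-y',d\rangle^2.$$
Along $\delta$, the logarithm of $p_X(y)p_X(y')$ has first derivative at most $2\theta\|\delta\|$ in absolute value. Its second derivative lies in $[-\theta^2\|\delta\|^2/2,\,0]$. Since $2\theta\le\eta$, these products are slow, and $\Phi$ is regular.

We have $\Phi\ge h$ and $\Phi(0)=\ln N/\theta$, and we may take $\nu=\theta/4$. Proposition 1 gives
$$\Gamma\le\frac{\ln N}\theta+\frac{\kappa\theta n}8+2k\le\sqrt{\frac{\kappa n\ln N}2}+\frac{16k\ell^2\ln N}\varepsilon+2k.\tag{6}$$
Part (a) follows from (4).

*Part (b).* Put $\rho=T/(r\ln N)$ and $k'=\lceil\rho\rceil$, and fix $\varepsilon=1/10$. The bound $T$ is trivial. If $k\le k'^2$, then $\ell=O(\ln(e+\rho))$ and part (a) suffices.

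Otherwise, simulate WW with $k'$ replicas and rounds of real length $b'=r/k'$, splitting requests fractionally between rounds. A true replica that updates at a time in $[tb',(t+1)b')$ uses the simulated decision $u_t$. Over its $r$ slots, it earns at most $b'$ less than the simulated replica does.

Each of the $T/b'$ simulated decisions is used by at least $k/k'-1$ true replicas. The additional regret is therefore at most
$$\frac T{b'}\Big(\frac{b'}{k'}+\frac rk\Big)=\frac T{k'}+\frac{Tk'}k\le2r\ln N.$$
Now apply (6) with $k'$ in place of $k$, and use $\sqrt{b'T\ln N}\le r\ln N$. ∎

## E Proof of the lower bound in Theorem 2

In this appendix, $c$ and $K$ denote positive universal constants that may change between lines.

### E.1 Lower bound for two experts

**Lemma 5.** *Let $J$ be a sufficiently large integer, with $k\ge2^{J+1}$ and $T\ge8^Jr$. There is a random sequence of gains for two experts on which every policy has expected regret at least $crJ^2$.*

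*Step 1: nearly periodic sequences.* In round $t$, the two experts gain $(1\pm z_t)/2$ per slot, where now $z_t\in[-1,1]$ is a scalar. Again let $Z_t=z_1+\dots+z_t$.

The adversary maintains a $k$-periodic, 3-Lipschitz function $\psi_t$ and sets $Z_t=(\psi_t(t)-\psi_0(0))/3$. It updates by $\psi_{t+1}=\psi_t+p_t$, where $p_t(t)=0$. This ensures $|z_{t+1}|\le1$. Let $\mathcal F_t$ record the random signs drawn before time $t$. Each nonzero update is of one of two kinds:

- a *toss*, in which $p_t$ is a fresh fair sign times an $\mathcal F_t$-measurable function;
- a *deposit*, in which $p_t$ is $\mathcal F_t$-measurable. Its *mass* is $\sum_{\omega=0}^{k-1}|p_t(\omega)|$.

A decision is a number $u_t\in[-1,1]$. Relative to the average of the experts, it earns $(b/2k)\,u_t(Z_{t+k}-Z_t)$, while the better expert earns $(b/2)|Z_n|$ in total. By periodicity,
$$Z_{t+k}-Z_t=\frac13\sum_{s=t}^{t+k-1}p_s(t).$$
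Tosses contribute zero to the conditional mean of this sum given $\mathcal F_t$. A deposit is evaluated at most once at each residue modulo $k$ as $t$ varies. The decisions truncated by the start or the end of the horizon earn at most $bk/2$ together. Hence the expected regret is at least
$$\frac b2\Big(\mathbb E|Z_n|-\frac{\mathbb E[\text{total mass of the deposits}]}{3k}-k\Big).\tag{7}$$
We need tosses that move the level of $\psi$ far, and deposits of small mass that keep it Lipschitz. We build these on an interval and rescale in Step 4.

*Step 2: a recursive procedure.* A *diamond* $S$ of size $s=2^j$ is a square whose diagonals have length $2s$ and are parallel to the axes. Its centre has an integer abscissa $\omega_S$, and its *shadow* is $[\omega_S-s,\omega_S+s]$. Its upper boundary exceeds its lower boundary by the *tent* $2(s-|\omega-\omega_S|)^+$. Its area is $2s^2$.

A diamond splits into four diamonds of half the size, which we order as bottom, left, right, top. Repeating this orders its *cells*, the diamonds of size 1. Start from the lower boundary and add the tents of the cells in this order. This gives a rising *staircase* $\sigma$ with slopes $\pm1$. By induction on the subdivision, whenever a dyadic subdiamond is about to be started, $\sigma$ equals its lower boundary on its shadow.

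For $s\ge4$, let $f_S$ be the piecewise linear function of $|\omega-\omega_S|$ that takes the values $1,1,-1,0$ at $0,\,s/4,\,s/2,\,s$ and vanishes beyond $s$. It has integral zero and Lipschitz constant $8/s$.

The procedure $\mathrm{Fill}(S)$ is called when $\psi$ equals the lower boundary of $S$ on its shadow, up to an additive constant.

If $s\le2$, it makes one toss at $\omega_S$. It draws a fair sign $\xi$. For every *active* call $U$, as defined below, it adds $\xi(f_U-1)$ to $\psi$ and adds $\xi$ to a counter $A_U$. It then deposits the tent of $S$.

If $s\ge4$, place the lowest vertex of $S$ at the origin and proceed in two stages.

1. Set $A_S=0$. Call $\mathrm{Fill}(S^\circ)$, where $S^\circ$ has size $s/4$ and the same lowest vertex. During this stage only, $S$ is *active* as long as $|A_S|<s/4$.

2. On the shadow of $S$, up to a constant, $\psi$ now equals
$$a(\omega)=|\omega|+2(s/4-|\omega|)^++A_Sf_S(\omega).$$
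Let $a'(\omega)=2s-|\omega|$ be the upper boundary of $S$. Since $|A_S|\le s/4$, the function $a$ is 3-Lipschitz and $0\le a'-a\le7s/4$. Let $\Omega$ be the region between $a$ and $a'$.

   Run the staircase $\sigma$ of the concentric diamond of size $2s$, which contains $\Omega$. Keep $\psi=\operatorname{median}(a,\sigma,a')$ on the shadow of $S$, up to a constant, as follows. For each maximal dyadic subdiamond contained in $\Omega$, call Fill on it. For each other cell, make the required change by one nonnegative deposit.

The recursive calls in stage 2 are legitimate, because the median equals $\sigma$ on the shadow of a diamond in $\Omega$ while that diamond is being processed. These diamonds have size at most $s/2$, because $a'-a<2s$.

If $U$ is active, then $f_U-1$ vanishes on the shadow of $U^\circ$. This shadow contains the shadows of all calls running below $U$. Hence every toss vanishes at the point where it is made, and the terms added for $U$ do not disturb those calls.

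By induction on $s$, $\mathrm{Fill}(S)$ adds the tent of $S$ to $\psi$, apart from a constant and the terms added for active ancestors. It also keeps $\psi$ 3-Lipschitz on the shadow of $S$. Inside the shadow of a running child, this is the induction hypothesis. Elsewhere, the slope is at most $1+(s/4)(8/s)=3$ in stage 1, and $\psi$ is a median of 3-Lipschitz functions in stage 2.

*Step 3: counting.* Consider a call of size $s\ge4$. The boundary of $\Omega$ consists of two 3-Lipschitz graphs over an interval of length $2s$. It therefore meets at most $Ks/s'$ dyadic diamonds of any size $s'\le2s$.

The parent of a maximal diamond meets this boundary. So there are at most $Ks/s'$ maximal diamonds of size $s'$. The part of $\Omega$ that they do not cover lies in cells meeting the boundary, and has area at most $Ks$. Since $f_S$ has integral zero, the areas of $S^\circ$ and $\Omega$ add up to $2s^2$. The sizes $s'$ of the child calls thus always satisfy
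$$\max\{s^2/16,\ s^2-Ks\}\le\sum s'^2\le s^2,\qquad\sum s'^2\log_2(s/s')\le Ks^2.\tag{8}$$

Let $m(S)$ be the number of tosses made during $\mathrm{Fill}(S)$. Induction with (8) gives, for every outcome of the signs,
$$c_0s^2\le m(S)\le s^2,\qquad c_0=\tfrac14\prod_{j\ge2}\max\{\tfrac1{16},\,1-K2^{-j}\}>0.$$

Take a top call $S_0$ of size $2^J$. Along the chain of calls leading to any toss, the numbers $\log_2(s/s')$ add up to at least $J-1$. Summing over the tosses and using (8),
$$(J-1)\,c_04^J\le\sum_{S:\,s\ge4}\ \sum_{S'\text{ child of }S}m(S')\log_2\frac s{s'}\le K\sum_{S:\,s\ge4}s^2.\tag{9}$$

Given the past at the start of a call $S$, its counter is a simple random walk stopped at $\pm s/4$. By Kolmogorov's inequality, with probability at least $1/2$ such a walk needs at least $s^2/32$ steps to stop. Also, $m(S^\circ)\ge c_0s^2/16$ always holds. Thus $S$ is active during at least $c_0s^2/32$ tosses in conditional expectation.

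Let $\chi_i\le J$ be the number of active calls at the $i$-th toss. Summing over the calls and using (9), we get
$$\mathbb E\sum_i\chi_i\ge cJ4^J.\tag{10}$$

*Step 4: conclusion.* Start from $\psi=-(2^J-|\omega|)^+$. A *cycle* runs $\mathrm{Fill}(S_0)$ and then removes the tent of $S_0$ by one deposit. After $M\le J^2$ cycles, $\psi$ equals its initial value minus the constant $Y=\sum_i\xi_i\chi_i$.

There are at most $M4^J$ tosses, and each $\chi_i$ is determined before $\xi_i$ is drawn. By (10) and Cauchy–Schwarz, $\mathbb EY^2=\mathbb E\sum_i\chi_i^2\ge cJ^2M4^J$. Azuma's inequality gives $\mathbb EY^4\le K(J^2M4^J)^2$. By (5),
$$\mathbb E|Y|\ge cJ2^J\sqrt M.$$

Dilate both axes by $q=\lfloor k/2^{J+1}\rfloor$, so that $k/4\le q2^J\le k/2$. Each function used takes a single constant value outside $(-q2^J,q2^J)$. It can thus be extended from $[-k/2,k/2]$ with period $k$.

Perform one operation per period, at a time where it vanishes. For a toss, use the dilated point at which it is made. For a deposit, use the point $q2^J$. A call of size $s$ performs at most $4s^2$ operations of its own. By (8), a cycle has at most $4(J+1)4^J+1$ operations. For large $J$, all cycles therefore fit into $8^J$ periods.

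The deposits made inside $\mathrm{Fill}(S_0)$ are nonnegative. Before dilation, they add up to the tent of $S_0$ minus $\sum_SA_Sf_S$. These functions are piecewise linear with integer breakpoints, so their sums over the integers equal their integrals, also after dilation. Including the removal of the tent, a cycle has mass $4q^24^J\le k^2$.

Finally, $|Z_n|\ge q(|Y|-2^J)/3$. By (7), the regret is at least
$$\frac r2\Big(c_1J\sqrt M-\frac M3-2\Big)$$
for a universal $c_1\in(0,1]$. Taking $M=\lceil c_1^2J^2\rceil$ proves the lemma. ∎

### E.2 Lower bound for general $N$

Use $m\le\log_2N$ disjoint time segments, and label the experts by vectors in $\{\pm1\}^m$, using every label. In segment $i$, an expert gains $(1\pm z_t)/2$ according to the $i$-th sign of its label. Outside the segments, set $z_t=0$. With independent segments, the two-expert lower bounds add. We use three choices.

1. Take $m=\min\{\lfloor\log_2N\rfloor,T/b\}$ segments of $\lfloor T/(bm)\rfloor$ rounds, with an independent fair sign in each round. No replica can predict these signs. The regret is at least $c\min\{T,\sqrt{bT\ln N}\}$.
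2. Take $m=\min\{\lfloor\log_2N\rfloor,T/r\}$ segments of one period, each with a single fair sign. As in Appendix C, each segment contributes at least $r/4$. The regret is at least $c\min\{T,r\ln N\}$.
3. Suppose that $\rho=T/(r\ln N)$ exceeds a large constant and $k\ge\sqrt\rho$. Take $m=\lfloor\log_2N\rfloor$ segments of $\lfloor T/(rm)\rfloor\ge\rho/4$ periods. Lemma 5 applies with $J=\lfloor\frac14\log_2\rho\rfloor$. The regret is at least $cr\ln N\ln^2\rho$.

If $\rho$ is bounded, choices 1 and 2 give the theorem. If $\rho$ is large and $k\ge\sqrt\rho$, choices 1 and 3 do. In the remaining case, $\sqrt{bT\ln N}=r\ln N\sqrt{\rho/k}\ge\rho^{1/4}\,r\ln N$, so choice 1 suffices.

For $N=2$, all these gain vectors are fractional requests for two files. The bound therefore also holds for caching with $L=2$ and $C=1$. ∎

## F Proof of Theorem 3

If $DC>T$, the regret is at most $T$. Both claims then follow from $T\le\sqrt{CDT}\le B$ and $T<DC\le D/\Delta_{\min}$. So assume $DC\le T$, which gives $DC\le B$.

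Let $\sigma$ be the last slot in which LFU swaps before the trigger $\tau$, or within the horizon if there is no trigger. Set $\sigma=0$ if there is no such swap. Then $(1+D)\sigma\le B$.

The contents of LFU after slot $\sigma$ are optimal in hindsight for this initial stretch. Each replica holds them after slot $\sigma+r$, and has fetched at most $\sigma$ files. The regret on the stretch is thus at most $(1+D)\sigma+r$.

After a trigger, at most $r$ slots are lost before WW starts. WW then incurs at most $B+DC\le2B$, where $DC$ pays for the first update of each replica. Let $\sigma^*$ be the last slot in which the simulated LFU swaps. A trigger implies $B<(1+D)\sigma^*$. Since $h$ is subadditive, the regret on every sequence is at most
$$3\min\{B,(1+D)\sigma^*\}+2r.$$
This proves the adversarial bound.

For stochastic requests, fix $i\le C<j$. Let $Y_s$ be the count of file $j$ minus the count of file $i$ after $s$ slots. By Hoeffding's lemma, $e^{\Delta_{\min}Y_s}$ is a supermartingale with mean at most $e^{-s\Delta_{\min}^2/2}$. The maximal inequality gives
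$$\mathbb P(Y_s\ge0\text{ for some }s\ge t)\le e^{-t\Delta_{\min}^2/2}.$$
A union bound yields $\mathbb P(\sigma^*>t)\le L^2e^{-t\Delta_{\min}^2/2}$, so $\mathbb E\sigma^*=O(\ln L/\Delta_{\min}^2)$. The claim follows because $R_S$ is at most the expected regret against the best cache in hindsight. ∎

## G Proof of Theorem 4

Let $u_t^{(j)}$ be the decision of WW for $k=r=j$ after $t$ requests. It is a deterministic function of those requests. When a period of length $j$ begins after slot $t\ge0$, load a random configuration with mean $u_t^{(j)}$.

By stationarity, the probability $\pi_j$ that a period of length $j$ begins after slot $t$ does not depend on $t$. Slot 1 lies in such a period exactly when one begins after one of the slots $1-j,\dots,0$. These $j$ events are disjoint, so $\mathbb P(r=j)=j\pi_j$. The expected reward is therefore at least
$$\sum_j\mathbb P(r=j)\cdot\frac1j\sum_{t=0}^{T-1}\Big\langle u_t^{(j)},\sum_{s=t+1}^{\min\{t+j,T\}}x_s\Big\rangle.$$
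The factor multiplying $\mathbb P(r=j)$ is the reward of WW with $k=r=j$, excluding the initial contents. This is the reward bounded in (4), which holds for every $T$ because $b=1$. Averaging the bounds of Theorem 1(b) and Theorem 2(a) over $j$ completes the proof. ∎
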